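# One Random Layer Suffices for Provable Learning with Generative Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Global guarantees for first-order methods over the range of a deep generator have relied on a projection oracle or on random weights in every layer. We show that only the first layer needs to be random. The rest may be any Lipschitz map independent of that layer, with any depth, architecture and trained weights, and it may include a fixed measurement operator. Suppose this map is smooth and its effective width, an explicit Gaussian average, exceeds the latent dimension by a logarithmic factor. Then the least-squares loss has no spurious stationary point on the latent ball, for all signals at once. Gradient descent converges linearly from every initialization, and linearized ADMM does so up to an explicit neighborhood. Curvature enters only through the logarithm, and this dependence is necessary. For non-smooth networks we give a geometrically convergent recovery algorithm under a condition that has no logarithm and is optimal up to a constant.

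## 1 Introduction

A generative prior models a signal as the output of a network $G:\mathbb R^s\to\mathbb R^d$ [2]. Latorre Gómez, Eftekhari and Cevher [1] formulated the resulting estimation tasks as

$$\min_{w,z}\ L(w)+R(w)+H(z)\quad\text{subject to}\quad w=G(z),\tag{1}$$

with $L,R,H$ convex and $L$ smooth. They sought properties of $G$, independent of any particular architecture, that let a first-order method solve (1). They proposed smoothness and near-isometry.

These two properties do not exclude spurious minima. The helix $G(z)=(z,a\cos(3z/a),a\sin(3z/a))$ has distortion at most $\sqrt{10}$, and its second derivative has norm $9/a$. Yet $\|G(z)-G(0)\|^2$ has a local minimum in $(\pi a/2,2\pi a/3)$, however large $a$ is.

The theory initiated by Hand and Voroninski [5] does control the global landscape, but it concerns bias-free ReLU networks with Gaussian weights in all layers. Cocola [9] names the inclusion of biases and the departure from Gaussian weights as important open directions.

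We consider the generators

$$G(z)=\Phi\Big(\frac{Wz+b}{\sqrt{1+\|z\|^2}}\Big),\qquad \|z\|\le\varrho,\tag{2}$$

$$G_0(z)=\Phi(Wz),\qquad \|z\|=1.\tag{3}$$

Here $W\in\mathbb R^{n\times s}$ and $b\in\mathbb R^n$ have independent $\mathcal N(0,1)$ entries. The *tail* $\Phi:\mathbb R^n\to\mathbb R^d$ is an arbitrary Lipschitz map, fixed before $(W,b)$ is drawn. For instance, $\Phi$ may be a trained generator with Gaussian input. Each $G(z)$ is then distributed exactly as a sample from that generator. Our contributions are the following.

**1. Geometry:** For every smooth tail of sufficient effective width, each tangent of $G$ makes a uniformly acute angle with the corresponding chord (Theorem 1). The tail need not be injective. If it is a near-isometry of any constant distortion, width $n$ of order $s$ times a logarithm suffices.

**2. Optimization guarantees:** The linearized ADMM of [1] converges linearly, from every initialization, to a neighborhood of a global solution of (1) (Theorem 2). Gradient descent recovers every noiseless signal exactly. A fixed measurement operator can be absorbed into $\Phi$, so the measurements need not be random.

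**3. Statistical guarantees:** For tails that are only Lipschitz, such as ReLU networks, one scalar condition gives efficient and stable recovery (Theorem 3). It is optimal up to a universal constant.

The results do not cover arbitrary end-to-end training, and some restriction of this kind is unavoidable. If $\Phi$ could depend on $W$, the tail $x\mapsto(G'(W^+x),(I-WW^+)x)$ would turn (3) into any generator $G'$, and inversion is NP-hard in general [4].

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}A^\top B$. For a random scalar or vector, $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. The vector $g$ is standard Gaussian in $\mathbb R^n$, the letters $c,C$ denote positive universal constants, and $s\ge2$.

## 2 Algorithm

Let $\mathcal L_\rho(w,z,\lambda)=L(w)+\langle w-G(z),\lambda\rangle+\frac\rho2\|w-G(z)\|^2$, and let $\mathrm P_f$ be the proximal map of $f$.

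**Algorithm 1** (linearized ADMM [1]). Starting from $(w_0,z_0,\lambda_0)$ with $\|z_0\|\le\varrho$, iterate

$$\begin{aligned}
z_{t+1}&=\mathrm P_{\beta H}\big(z_t-\beta\nabla_z\mathcal L_\rho(w_t,z_t,\lambda_t)\big),\\
w_{t+1}&=\mathrm P_{\alpha R}\big(w_t-\alpha\nabla_w\mathcal L_\rho(w_t,z_{t+1},\lambda_t)\big),\\
\lambda_{t+1}&=\lambda_t+\sigma_{t+1}\big(w_{t+1}-G(z_{t+1})\big).
\end{aligned}\tag{4}$$

As in [1], the dual steps are chosen to keep $\lambda_{\max}:=\sup_t\|\lambda_t\|$ finite. For example,

$$\sigma_{t+1}=\frac{\sigma_0}{(t+1)(t+2)\max(1,\|w_{t+1}-G(z_{t+1})\|)}$$

gives $\lambda_{\max}\le\|\lambda_0\|+\sigma_0$.

For least squares with data $y$ we also study the gradient method of [2],

$$z_{t+1}=\Pi\big(z_t-\gamma\,DG(z_t)^\top(G(z_t)-y)\big),\tag{5}$$

where $\Pi$ projects onto the ball of radius $\varrho$.

**Algorithm 2** (non-smooth tails). Fix a matrix $B\approx\mathbb E\,D\Phi(g)$. Starting from a unit vector $z_0$, iterate

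$$\tilde z_{t+1}=z_t+\frac{W^\top B^\top(y-G_0(z_t))}{\|B\|_F^2},\qquad z_{t+1}=\frac{\tilde z_{t+1}}{\|\tilde z_{t+1}\|}.\tag{6}$$

If $\tilde z_{t+1}=0$, take any unit vector. Each step uses one forward pass.

## 3 Optimization Guarantees

**Assumption 1** (objective). $L$ is $\mu_L$-strongly convex with $\nu_L$-Lipschitz gradient. $R$ is finite and convex. $H$ is proper, closed and convex, and is $+\infty$ outside the ball of radius $\varrho$.

**Assumption 2** (Lipschitz tail). $\Phi$ is non-constant and $\kappa$-Lipschitz.

**Assumption 3** (smooth tail). $\Phi$ is differentiable, and $J:=D\Phi$ is $\nu$-Lipschitz in operator norm.

Every non-constant feedforward, convolutional or residual network with ELU, softplus or tanh activations satisfies Assumptions 2 and 3. Under Assumption 2 alone, $J$ exists almost everywhere. Define

$$\Lambda=\operatorname*{ess\,sup}_x\|J(x)\|_F\le\kappa\sqrt{\min(n,d)},\qquad V=\mathbb E\|\Phi(g)-\mathbb E\Phi(g)\|^2,\qquad \Delta=\frac{\Lambda}{\sqrt V}.$$

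For $q\in[0,1)$ and an independent copy $g'$ of $g$, put

$$\Gamma(q)=\mathbb E\big\langle J(g),J(qg+\sqrt{1-q^2}\,g')\big\rangle,\qquad
N(q)=\frac1{\kappa^2}\min\Big(\frac{\Gamma(q)^2}{\Lambda^2},\,(1-q)\Gamma(q)\Big).\tag{7}$$

We call $N(q)$ the *effective width*. The next result, proved in Appendix B, bounds it using only the variance of the output and the Lipschitz bounds.

**Proposition 1.** *Under Assumption 2, $\Delta\ge1$ and*

$$\Gamma(0)=\|\mathbb EJ(g)\|_F^2\ge2V-\Lambda^2,\qquad \Gamma(q)\ge Vq^{\Delta^2-1}.$$

*In particular, if $K\ge\Delta$ and $q=\frac{K^2-1}{K^2+1}$, then*

$$\Gamma(q)\ge\frac V{e^2},\qquad N(q)\ge\frac{V}{e^4K^2\kappa^2}.$$

*If $\|\Phi(x)-\Phi(x')\|\ge\iota\|x-x'\|$ for all $x,x'$, then $V\ge\iota^2n$ and $\Delta\le\kappa/\iota$.*

The following is our main result. Its proof is in Appendix C.

**Theorem 1** (one random layer suffices). *Let Assumptions 2 and 3 hold. Fix $q\in[0,1)$, write $\Gamma=\Gamma(q)$ and $N=N(q)$, and suppose that*

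$$N\ge Cs\log\big(n(2+\nu/\kappa)\big).\tag{8}$$

*With probability at least $1-e^{-cN}$, both of the following hold.*

*(i) Let $\varrho^2\le\frac{1-q}{1+q}$, $\iota_G^2=\Gamma/16$ and $\kappa_G=3\Lambda$. For all $z,z'$ in the ball of radius $\varrho$,*

$$\big\langle DG(z)(z'-z),\,G(z')-G(z)\big\rangle\ge\iota_G^2\|z'-z\|^2,\qquad\|DG(z)\|\le\kappa_G.\tag{9}$$

*(ii) For every unit vector $z^\natural$, the loss $\frac12\|G_0(z)-G_0(z^\natural)\|^2$ increases along every great circle leaving $z^\natural$. Its slope at angle $\theta\le\arccos q$ is at least $\Gamma\theta/4$.*

By (9), for every $z^\natural$ in the ball, the only stationary point of $\|G(z)-G(z^\natural)\|^2$ on the ball is $z^\natural$.

**Near-isometric tails:** If $\Phi$ has distortion $K=\kappa/\iota$, then (9) holds with $\varrho=1/K$ once

$$n\ge CK^4s\log\big(n(2+\nu/\kappa)\big).$$

Any fixed $\varrho<1$ is allowed if $CK^4$ is replaced by a constant depending on $K$ and $\varrho$. Depth enters only through $K$ and $\nu/\kappa$, and the output dimension does not enter at all.

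**Fixed measurements:** Let $A\in\mathbb R^{m\times d}$ be deterministic with $\|A\|\le1$, such as a pixel mask, a blur or a partial Fourier matrix. Suppose the $m$ entries of $A\Phi(g)$ have average variance at least $\kappa^2/K^2$. The tail $A\Phi$ then has $\Delta\le K$. Hence (9) holds for $AG$, with $\varrho=1/K$, once

$$m\ge CK^4s\log\big(n(2+\nu/\kappa)\big).$$

No restricted isometry hypothesis is made on $A$.

**Generators without bias:** For $q=0$, part (ii) excludes spurious stationary points from the entire hemisphere around $z^\natural$. This hemisphere contains one of any two antipodal starting points, as in the sign-flip method of [6]. The relevant quantity is $\|\mathbb EJ(g)\|_F^2$, which is at least $(2\iota^2-\kappa^2)n$ for a near-isometry. For arbitrary distortion $K$, take $q=s^{-1/2}$. Then width $CK^4s^{K^2}$ times the logarithm suffices, and one of the $2s$ signed coordinate vectors lies in the cap covered by (ii).

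**Curvature:** Theorem 1 does not come from linearizing $\Phi$. The input of $\Phi$ moves a distance of order $\varrho\sqrt n$, whereas a Taylor expansion is informative only up to distance $\kappa/\nu$. The logarithmic dependence on $\nu$ cannot be improved, as shown in Appendix H.

**Proposition 2.** *Let $\nu\ge Cn^2$ and $s\log\nu\ge5n$. There is a tail satisfying Assumptions 2 and 3, with $\kappa=1$ and $N(0)\ge n/256$, such that with probability at least $1/2$ the generator $G$ is constant on a nonempty open subset of the unit ball.*

We now return to problem (1). Since $R$ is finite, the chain rule gives every solution $(w^*,z^*)$ a multiplier $\lambda^*$ with

$$-\nabla L(w^*)-\lambda^*\in\partial R(w^*),\qquad DG(z^*)^\top\lambda^*\in\partial H(z^*).\tag{10}$$

The next theorem is proved in Appendix F. It is deterministic given (9), so the objective may depend on $(W,b)$.

**Theorem 2** (guarantees for Algorithm 1). *Suppose that Assumption 1 and (9) hold, and let $\chi=\iota_G^2/\kappa_G^2$. Choose*

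$$0<\rho\le\frac{\chi\mu_L}8,\qquad\alpha=\frac1{\nu_L+\rho},\qquad\beta=\frac{\chi}{\rho\kappa_G^2}.$$

*Let $(w^*,z^*)$ be a global solution of (1), and put $E_t=\max\big(\kappa_G\|z_t-z^*\|,\frac4\chi\|w_t-w^*\|\big)$. From every initialization,*

$$E_t\le(1-\eta)^tE_0+\frac{4(\lambda_{\max}+\|\lambda^*\|)}{\chi\rho},\qquad\eta=\min\Big(\frac{\chi^2}4,\frac{\mu_L}{2\nu_L}\Big).\tag{11}$$

*Moreover, gradient descent (5) with $\gamma=\chi/\kappa_G^2$ satisfies, for every $y$ and all $z_0,z^\natural$ in the ball,*

$$\|z_t-z^\natural\|\le\Big(1-\frac{\chi^2}2\Big)^t\|z_0-z^\natural\|+\frac{2\|y-G(z^\natural)\|}{\chi\kappa_G}.\tag{12}$$

**Rate:** In the two examples with $\varrho=1/K$, we have $\chi\ge c/K^2$. The rate is therefore independent of all dimensions and of $\nu$.

**Error:** As in [1], the neighborhood in (11) is determined by the multipliers. For denoising, with $L(w)=\frac12\|w-y\|^2$ and $R=0$, we have $\lambda^*=y-w^*$. Taking $\lambda_0=0$ and $\sigma_0$ small then gives an error proportional to the optimal residual. With no residual and $\sigma_0=0$, convergence is exact.

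**Idea of the proof:** Up to small errors, the left side of (9) is governed by the inner product of the Jacobians at two correlated Gaussian points. These points are conditionally independent given a common ancestor. The inner product is consequently close to the *squared norm* of the conditional mean Jacobian, and finer conditioning essentially only increases that norm. Each approximation is a concentration inequality for the divergence of a Lipschitz vector field. Such an inequality involves no second derivatives, so it works equally well at every scale.

## 4 Related Work

Hand and Voroninski [5] analyzed the landscape of expansive Gaussian ReLU networks, and Huang et al. [6] proved convergence of a gradient scheme for them. The expansion requirement was weakened in [7] and removed in [8, 9]. Random convolutional networks are treated in [10], and phase retrieval in [11]. These proofs proceed layer by layer and verify their hypotheses using fresh randomness in each layer. For fully Gaussian ReLU networks they give explicit depth dependence and exact uniform recovery, which we do not improve. To our knowledge, Theorem 1 is the first global landscape result that leaves every layer after the first unrestricted.

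For arbitrary weights, [2] and the recent work [13] give recovery guarantees for near-minimizers of the loss, without an algorithm that provably finds them. Shah and Hegde [3] assume a projection oracle. Problem (1) and Algorithm 1 come from [1], whose convergence theorem we do not use. A version of (9) with additive slack appears in the Langevin analysis of Nguyen, Jagatap and Hegde [12].

When $\Phi$ acts coordinatewise, (3) is a single-index model. Algorithm 2 is then related to the estimator of Plan and Vershynin [14] and to GLMtron [15]. A fixed back-projection is also used by PLUGIn [8]. The role of Hermite coefficients in such models is well understood [16], and the idea that a random shift creates a linear coefficient appears in [17]. Those analyses use independent observations, whereas the coordinates of $\Phi(Wz)$ can all depend on one another. Berthier, Montanari and Nguyen [18] allow non-separable Lipschitz maps in message passing, asymptotically and for a fixed number of iterations.

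Bellec and Zhang [19] bound the variance of a divergence without second derivatives. The change of variables that we use for higher moments is classical [20]; see also [21, Appendix B]. The new step is Lemma 3, which turns such estimates into a lower bound valid at all scales. Passing from a pointwise bound to a random subspace by a net follows Milman's proof of Dvoretzky's theorem (see [22]).

## Appendix A. Statistical Guarantees without Smoothness

We now drop Assumption 3 and observe $y=G_0(z^\natural)+\xi$. The following result is proved in Appendix G.

**Theorem 3** (guarantees for Algorithm 2). *Let Assumption 2 hold, let $M=\mathbb EJ(g)$, and suppose that*

$$r:=\|M\|_F^2/\kappa^2\ge Cs.$$

*Fix $B$ with $\|B\|\le\kappa$ and $\|B-M\|_F\le\|M\|_F/17$, a unit vector $z^\natural$, and an integer $T\ge1$. With probability at least $1-(T+1)e^{-cr}$, for every $\xi$, every unit $z_0$ and every $t\le T$,*

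$$\|z_t-z^\natural\|\le\max(2^{1-t},8\zeta),\qquad\zeta:=\frac{\|W^\top B^\top\xi\|}{\|B\|_F^2}\le\frac{2\|\xi\|}{\|B\|_F}.$$

*If $\xi\sim\mathcal N(0,\sigma^2I)$ is independent of $W$, then $\mathbb E\zeta^2=\sigma^2s/\|B\|_F^2$.*

**Computing $B$:** The average of $k$ independent copies of $J(g)$ has operator norm at most $\kappa$, and its mean squared Frobenius error is at most $\kappa^2n/k$. Thus $k=O(n/r)$ samples give a valid $B$ with probability $0.99$.

**Optimality:** Let $\Phi$ keep the first $r<s$ coordinates. Then $G_0$ is linear with a nontrivial kernel. Reversing the kernel component of $z^\natural$ almost surely gives a different unit vector with the same image. Hence the condition $r\ge Cs$ is optimal up to the constant.

**A random bias makes $r$ large:** Consider (2) on the sphere $\|z\|=\varrho$, for any $\varrho>0$, and put $q=1/(1+\varrho^2)$. Conditionally on $b$, this is model (3) with code $z/\varrho$ and tail $x\mapsto\Phi(\sqrt q\,b+\sqrt{1-q}\,x)$. By Lemma 2 below and Proposition 1, this tail has

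$$r\ge\frac{\Gamma(q)}{4\kappa^2}\ge\frac{V}{4\kappa^2}(1+\varrho^2)^{1-\Delta^2},$$

except with probability $C\exp(-c\varrho^2\Gamma(q)/\kappa^2)$.

For example, let $\mathcal A:\mathbb R^d\to\mathbb R^m$ be any fixed $1$-Lipschitz map, such as a set of Fourier magnitudes. Suppose the entries of $\mathcal A(\Phi(g))$ have average variance at least $\kappa^2/K^2$. Then $m\ge C(K,\varrho)\,s$ measurements $\mathcal A(G(z^\natural))$ suffice for efficient recovery.

## Appendix B. Proof of Proposition 1

For $a\in[0,1]$ let $U_af(x)=\mathbb Ef(ax+\sqrt{1-a^2}\,g)$. These Ornstein–Uhlenbeck operators are self-adjoint in Gaussian $L^2$, satisfy $U_aU_{a'}=U_{aa'}$, and multiply the Hermite component of degree $j$ by $a^j$. We use the convention $0^0=1$.

Let $v_j$ be the squared $L^2$ norm of the degree-$j$ component of $\Phi$. Its Jacobian has degree $j-1$ and squared norm $jv_j$. Therefore

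$$V=\sum_{j\ge1}v_j,\qquad\sum_{j\ge1}jv_j\le\Lambda^2,\qquad\Gamma(q)=\mathbb E\|U_{\sqrt q}J(g)\|_F^2=\sum_{j\ge1}jv_jq^{j-1}.\tag{13}$$

This gives $\Delta\ge1$ and $\Gamma(0)=v_1\ge\sum_{j\ge1}(2-j)v_j\ge2V-\Lambda^2$. Jensen's inequality with weights $v_j/V$ gives

$$\Gamma(q)\ge\sum_{j\ge1}v_jq^{j-1}\ge Vq^{\Delta^2-1}.$$

For $q=\frac{K^2-1}{K^2+1}$ we have $q^{K^2-1}\ge e^{-2}$ and $1-q\ge K^{-2}$. Together with $\Lambda^2\le K^2V$, these give the bounds on $\Gamma(q)$ and $N(q)$.

Finally, a lower Lipschitz bound gives $V=\frac12\mathbb E\|\Phi(g)-\Phi(g')\|^2\ge\iota^2n$, while $\Lambda^2\le\kappa^2n$. ∎

## Appendix C. Proof of Theorem 1

Dividing $\Phi$ by $\kappa$, we assume $\kappa=1$ here and in Appendices D, E and G. We need three lemmas. The first is proved in Appendix D and the other two in Appendix E.

**Lemma 1.** *Let $h:\mathbb R^n\to\mathbb R^d$ be $1$-Lipschitz, let $B\in\mathbb R^{d\times n}$ satisfy $\|B\|\le1$, and put $\tau=\langle B,\mathbb E\,Dh(g)\rangle$. For $p\ge2$,*

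$$\big\|\langle Bg,h(g)-\mathbb Eh(g)\rangle-\tau\big\|_{L^p}\le C(\sqrt p\,\|B\|_F+p),\tag{14}$$

$$\big\|\langle B,Dh(g)\rangle-\tau\big\|_{L^p}\le C(\sqrt p\,\|B\|_F+p).\tag{15}$$

**Lemma 2.** *Under Assumption 2, for $q\in[0,1)$ and $p\ge2$,*

$$\Big\|\,\|U_{\sqrt q}J(g)\|_F-\sqrt{\Gamma(q)}\,\Big\|_{L^p}\le C\sqrt{\frac{pq}{1-q}}.$$

**Lemma 3.** *Let $\Phi$ be $1$-Lipschitz and continuously differentiable. Let $x,v$ be independent standard Gaussian vectors, let $0<\theta\le\arccos q$, and put*

$$S=\frac{\langle J(x)v,\ \Phi(x\cos\theta+v\sin\theta)-\Phi(x)\rangle}{\sin\theta}.$$

*For $p\ge2$,*

$$\|(\Gamma(q)-S)_+\|_{L^p}\le C\Big(\sqrt p\,\Lambda+p+\sqrt{\frac{p\,\Gamma(q)}{1-q}}\Big).$$

The bound in Lemma 3 involves neither $\theta$ nor $\nu$.

**A fixed arc.** By (7), (8) and (13),

$$s+1\le N\le\Gamma\le\Lambda^2\le n.$$

Take $p=c_0N$ with $c_0$ a small universal constant. Condition (8) ensures $p\ge2$. The right side of Lemma 3 is then at most $\Gamma/(2e)$, so Markov's inequality gives $\mathbb P(S\le\Gamma/2)\le e^{-p}$.

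Let $Q=[W,b]$. For an orthonormal pair $u,u'\in\mathbb R^{s+1}$, define

$$u_\phi=u\cos\phi+u'\sin\phi,\qquad u'_\phi=-u\sin\phi+u'\cos\phi,\qquad Y(u,u')=J(Qu)Qu'.$$

For $0<\theta\le\arccos q$, put

$$\Psi(u,u',\theta)=\frac{\langle Y(u,u'),\Phi(Qu_\theta)-\Phi(Qu)\rangle}{\theta}=\int_0^1\langle Y(u,u'),Y(u_{t\theta},u'_{t\theta})\rangle\,dt.\tag{16}$$

The vectors $Qu,Qu'$ are independent standard Gaussians, and $\sin\theta\ge2\theta/\pi$. Hence $\Psi(u,u',\theta)\ge\Gamma/\pi$ except with probability $e^{-p}$. Gaussian concentration, conditionally on $Qu$, also gives $\|Y(u,u')\|\le2\Lambda$ except with probability $e^{-\Lambda^2/2}$.

**All arcs.** Except with probability $e^{-n/2}$, we have $\|Q\|\le3\sqrt n$. Always $\|Y\|\le\|Q\|$, and moving both arguments of $Y$ by at most $\epsilon$ changes it by at most $\epsilon\|Q\|(1+\nu\|Q\|)$.

If each of $u,u',\theta$ moves by at most $\epsilon$, then $u_{t\theta}$ and $u'_{t\theta}$ move by at most $3\epsilon$. By the integral form in (16), $\Psi$ changes by at most

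$$4\epsilon\|Q\|^2(1+\nu\|Q\|)\le108\,\epsilon\,n^{3/2}(1+\nu).$$

Choose $\epsilon^{-1}=2000\,n^{3/2}(1+\nu)$. The change in $\Psi$ is then less than $(1/\pi-1/4)\Gamma$, and the change in $Y$ is less than $\Lambda$.

The admissible triples $(u,u',\theta)$ contain an $\epsilon$-net of size at most $(C/\epsilon)^{2s+3}$. A union bound and (8) show that, with probability at least $1-e^{-cN}$,

$$\Psi(u,u',\theta)\ge\Gamma/4\quad\text{and}\quad\|Y(u,u')\|\le3\Lambda\quad\text{for all admissible triples.}\tag{17}$$

**Part (ii).** Take $u=(z,0)$ and $u_\theta=(z^\natural,0)$. The derivative of the loss at $z$, in the unit tangent direction pointing toward $z^\natural$, equals $-\theta\Psi\le-\Gamma\theta/4$.

**Part (i).** Write $G(z)=\Phi(Q\psi(z))$, where $\psi(z)=(z,1)/\sqrt{1+\|z\|^2}$. The singular values of $D\psi(z)$ are $(1+\|z\|^2)^{-1/2}$ and $(1+\|z\|^2)^{-1}$. They lie in $[1/2,1]$ because $\varrho\le1$. Since $D\psi(z)$ takes values in $\psi(z)^\perp$, (17) gives $\|DG(z)\|\le3\Lambda$.

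For $z\ne z'$, the map $\psi$ sends the segment $[z,z']$ bijectively onto the shorter great-circle arc from $u=\psi(z)$ to $\psi(z')$. Let $\theta$ be the length of this arc and $u'$ its initial unit tangent. Then $\psi(z')=u_\theta$ and $D\psi(z)(z'-z)=\omega u'$, where $\theta,\omega\ge\|z'-z\|/2$.

Both endpoints are within angle $\arctan\varrho$ of $\psi(0)$, so $\cos\theta\ge\frac{1-\varrho^2}{1+\varrho^2}\ge q$. Therefore

$$\langle DG(z)(z'-z),G(z')-G(z)\rangle=\omega\theta\,\Psi(u,u',\theta)\ge\frac\Gamma{16}\|z'-z\|^2.\qquad∎$$

## Appendix D. Proof of Lemma 1

We use the Gaussian Poincaré inequality $\operatorname{Var}f(g)\le\mathbb E\|\nabla f(g)\|^2$ and the Maurey–Pisier inequality [22]

$$\|f(g)-\mathbb Ef(g)\|_{L^p}\le C\sqrt p\,\|\nabla f(g)\|_{L^p},\tag{18}$$

valid for integrable, locally Lipschitz $f$ and $p\ge2$.

Let $X(x)=B^\top(h(x)-\mathbb Eh(g))$. This vector field is centered and $1$-Lipschitz, and $\|DX\|_F\le\|B\|_F$. Apply the Poincaré inequality to its coordinates and (18) to its norm, and do the same for $x\mapsto Bx$. This gives

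$$\|X(g)\|_{L^p},\ \|Bg\|_{L^p}\le\|B\|_F+C\sqrt p.\tag{19}$$

The function $f(x)=\langle x,X(x)\rangle$ has Gaussian mean $\tau$, by integration by parts. Its gradient is $X(x)+Dh(x)^\top Bx$. Thus (18) and (19) prove (14).

Since $\operatorname{div}X=\langle B,Dh\rangle$, to prove (15) it remains to bound $\delta=\operatorname{div}X(g)-\langle g,X(g)\rangle$. For $|t|\le1/2$, the map $x\mapsto x+tX(x)$ is a bi-Lipschitz bijection of $\mathbb R^n$ with positive Jacobian determinant. Changing variables in the Gaussian integral gives

$$\mathbb E\Big[\det(I+tDX(g))\exp\Big(-t\langle g,X(g)\rangle-\frac{t^2}2\|X(g)\|^2\Big)\Big]=1.$$

For a square matrix $A$ and $j\ge2$, we have $|\operatorname{tr}A^j|\le\|A\|_F^2\|A\|^{j-2}$. When $\|A\|\le1/2$, the logarithmic series therefore gives $\log\det(I+A)\ge\operatorname{tr}A-\|A\|_F^2$. Consequently,

$$\mathbb Ee^{F_t}\le1,\qquad F_t:=t\delta-t^2\big(\|B\|_F^2+\tfrac12\|X(g)\|^2\big).$$

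It follows that $\mathbb P(F_t>u)\le e^{-u}$, and hence $\|(F_t)_+\|_{L^p}\le p$. Use this for both $t$ and $-t$, together with (19) at exponent $2p$. For $0<t\le1/2$ we obtain

$$\|\delta\|_{L^p}\le\frac{2p}t+Ct\big(\|B\|_F^2+p\big).$$

The choice $t=\frac12\sqrt{p/(\|B\|_F^2+p)}$ gives $\|\delta\|_{L^p}\le C(\sqrt p\,\|B\|_F+p)$. Combined with (14), this proves (15). ∎

## Appendix E. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Integration by parts gives

$$U_{\sqrt q}J(x)=\frac1{\sqrt{1-q}}\,\mathbb E\big[\Phi(\sqrt q\,x+\sqrt{1-q}\,g)\,g^\top\big].$$

By Bessel's inequality, $\|\mathbb E[f(g)g^\top]\|_F\le\|f(g)\|_{L^2}$ for vector-valued $f$. Hence $x\mapsto\|U_{\sqrt q}J(x)\|_F$ is $\ell$-Lipschitz, with $\ell=\sqrt{q/(1-q)}$.

By (13), its $L^2$ norm is $\sqrt{\Gamma(q)}$. By the Poincaré inequality, its mean is within $\ell$ of that value. Now apply (18). ∎

**Proof of Lemma 3.** Put $a=\cos\theta\in[q,1)$ and $\varepsilon=\sqrt p\,\Lambda+p$.

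*Step 1: averaging over $v$.* Condition on $x$ and define

$$h(v)=\frac{\Phi(x\cos\theta+v\sin\theta)-\Phi(x)}{\sin\theta}.$$

This map is $1$-Lipschitz, and $\mathbb E_vDh(v)=U_aJ(x)$. Split

$$S=\langle J(x)v,h(v)-\mathbb E_vh\rangle+\langle J(x)v,\mathbb E_vh\rangle.$$

By (14) with $B=J(x)$, the first term is within $C\varepsilon$ of $\langle J(x),U_aJ(x)\rangle$ in $L^p$.

Given $x$, the second term is a centered Gaussian with standard deviation at most $\|\mathbb E_vh\|$. Its $L^p$ norm is therefore at most $C\sqrt p\,\|h(v)\|_{L^p}$, where the norm is now over both $x$ and $v$. To bound this, write

$$h(v)=\frac1{\sin\theta}\int_0^\theta J(x\cos\phi+v\sin\phi)\,(-x\sin\phi+v\cos\phi)\,d\phi.$$

For each $\phi$, the two rotated vectors are independent standard Gaussians. By (19) and $\theta\le\frac\pi2\sin\theta$, we get $\|h(v)\|_{L^p}\le C(\Lambda+\sqrt p)$. Altogether,

$$\|S-\langle J(x),U_aJ(x)\rangle\|_{L^p}\le C\varepsilon.\tag{20}$$

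*Step 2: two ancestors of $x$.* Realize $x$ as the end of the Markov chain

$$x_1=\sqrt{q/a}\,x_0+\sqrt{1-q/a}\,g_1,\qquad x=\sqrt a\,x_1+\sqrt{1-a}\,g_2,$$

where $x_0,g_1,g_2$ are independent standard Gaussians. If $a=q=0$, take $x_1=x_0$. Define

$$B_0=\mathbb E[J(x)\mid x_0]=U_{\sqrt q}J(x_0),\qquad B_1=\mathbb E[J(x)\mid x_1]=U_{\sqrt a}J(x_1).$$

Both matrices have operator norm at most $1$ and Frobenius norm at most $\Lambda$. The pair $(x_1,x)$ is exchangeable, so $\mathbb E[B_1\mid x]=U_{\sqrt a}U_{\sqrt a}J(x)=U_aJ(x)$. Thus

$$\langle J(x),U_aJ(x)\rangle=\mathbb E\big[\langle J(x),B_1\rangle\mid x\big].\tag{21}$$

For $i=0,1$, put $e_i=\langle B_i,J(x)-B_i\rangle$. Given $x_i$, we can write $x=\mu+\sigma g$ with $\mu$ fixed and $\sigma>0$. The map $g\mapsto\Phi(\mu+\sigma g)/\sigma$ is $1$-Lipschitz, its Jacobian is $J(x)$, and its mean Jacobian is $B_i$. Applying (15) conditionally on $x_i$ gives

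$$\|e_i\|_{L^p}\le C\varepsilon,\tag{22}$$

however small $\sigma$ is.

*Step 3: positivity.* By the Markov property, $\mathbb E[e_0\mid x_0,x_1]=\langle B_0,B_1-B_0\rangle$. Expanding $\|B_1\|_F^2$ around $B_0$ yields

$$\langle J(x),B_1\rangle=\|B_0\|_F^2+\|B_1-B_0\|_F^2+2\,\mathbb E[e_0\mid x_0,x_1]+e_1.$$

The term $\|B_1-B_0\|_F^2$ contains the fine-scale behavior of $\Phi$ and need not concentrate, but it is nonnegative. Writing $\Gamma=\Gamma(q)$, we also have $\Gamma-\|B_0\|_F^2\le2\sqrt\Gamma\,(\sqrt\Gamma-\|B_0\|_F)$. Hence

$$\Gamma-\langle J(x),B_1\rangle\le2\sqrt\Gamma\,\big|\sqrt\Gamma-\|B_0\|_F\big|+2\big|\mathbb E[e_0\mid x_0,x_1]\big|+|e_1|.$$

Conditional expectation is a contraction in $L^p$. By Lemma 2 and (22), the right side therefore has $L^p$ norm at most $C\sqrt{p\Gamma/(1-q)}+C\varepsilon$. Take the conditional expectation given $x$ and use (21) and (20). ∎

## Appendix F. Proof of Theorem 2

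Note that $\chi\le1$ by (9), and let $\gamma=\beta\rho=\chi/\kappa_G^2$. For $z,z'$ in the ball, expanding the square and using (9) gives

$$\|z-z'-\gamma DG(z)^\top(G(z)-G(z'))\|^2\le(1-2\gamma\iota_G^2+\gamma^2\kappa_G^4)\|z-z'\|^2=(1-\chi^2)\|z-z'\|^2.\tag{23}$$

Since $\Pi$ is nonexpansive, the iteration (5) satisfies

$$\|z_{t+1}-z^\natural\|\le(1-\chi^2/2)\|z_t-z^\natural\|+\gamma\kappa_G\|y-G(z^\natural)\|.$$

Summing the geometric series proves (12).

For Algorithm 1, all $z_t$ lie in the ball by Assumption 1. Put

$$\delta_t=\kappa_G\|z_t-z^*\|,\qquad\delta_t'=\frac4\chi\|w_t-w^*\|,\qquad\ell=\frac{\lambda_{\max}+\|\lambda^*\|}\rho.$$

By (10), $z^*=\mathrm P_{\beta H}(z^*+\beta DG(z^*)^\top\lambda^*)$. The argument of the proximal map in the $z$ update differs from this one by

$$z_t-z^*-\gamma DG(z_t)^\top(G(z_t)-G(z^*))+\gamma DG(z_t)^\top(w_t-w^*)+\beta\big(DG(z_t)^\top\lambda_t-DG(z^*)^\top\lambda^*\big).$$

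Proximal maps are nonexpansive, so (23) gives

$$\delta_{t+1}\le(1-\chi^2/2)\delta_t+(\chi^2/4)\delta_t'+\chi\ell.\tag{24}$$

Similarly, $w^*=\mathrm P_{\alpha R}(w^*-\alpha(\nabla L(w^*)+\lambda^*))$. The gradient step $w\mapsto w-\alpha(\nabla L(w)+\rho w)$ is $(1-a)$-Lipschitz, where $a=\frac{\mu_L+\rho}{\nu_L+\rho}\ge\frac{\mu_L}{\nu_L}$. Since $\alpha\rho\le a\chi/8$ and $\|G(z_{t+1})-w^*\|\le\delta_{t+1}$,

$$\delta_{t+1}'\le(1-a)\delta_t'+\frac a2(\delta_{t+1}+\ell).\tag{25}$$

Let $\bar E=4\ell/\chi\ge\ell$ and $x_t=(E_t-\bar E)_+$. Then (24) gives $\delta_{t+1}\le\bar E+(1-\chi^2/4)x_t$. Substituting this into (25) gives $\delta_{t+1}'\le\bar E+(1-a/2)x_t$. Thus $x_{t+1}\le(1-\eta)x_t$, which proves (11). ∎

## Appendix G. Proof of Theorem 3

We rescale $B$ and $y$ along with $\Phi$, so that $\kappa=1$. Put

$$\tau=\langle B,M\rangle,\qquad\varepsilon(p)=\sqrt p\,\|B\|_F+p,\qquad Z(z)=W^\top B^\top\Phi(Wz)-\tau z.$$

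The hypothesis on $B$ gives $\|B\|_F\ge\frac{16}{17}\sqrt r$ and $|\tau-\|B\|_F^2|\le\|B\|_F^2/16$.

**Increments.** Suppose first that $\Phi$ is continuously differentiable. Let $z,a,u$ be unit vectors with $a\perp z$. Put $x=Wz$, $v=Wa$ and $u'=u-\langle u,a\rangle a$. Then

$$\langle u,DZ(z)a\rangle=\langle u,a\rangle\big(\langle Bv,J(x)v\rangle-\tau\big)+\langle BWu',J(x)v\rangle.$$

By (14), applied conditionally on $x$, the variable $\langle Bv,J(x)v\rangle$ is within $C\varepsilon(p)$ of $\langle B,J(x)\rangle$ in $L^p$. By (15), the latter is within $C\varepsilon(p)$ of $\tau$.

The vector $v$ is independent of $(x,Wu')$. Given that pair, the last term is a centered Gaussian with standard deviation at most $\|BWu'\|$. By (19), its $L^p$ norm is also at most $C\varepsilon(p)$.

Integrating along a shortest arc gives, for unit $z,z'$,

$$\|\langle u,Z(z)-Z(z')\rangle\|_{L^p}\le C\varepsilon(p)\|z-z'\|.$$

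This extends to Lipschitz $\Phi$ by mollification and Fatou's lemma. Indeed, the mollified maps are $1$-Lipschitz and converge uniformly, and their mean Jacobians converge because $M=\mathbb E[\Phi(g)g^\top]$. Maximizing over a $1/2$-net of at most $5^s$ vectors $u$ gives

$$\|Z(z)-Z(z')\|_{L^p}\le C\varepsilon(p)\|z-z'\|\qquad(p\ge s).\tag{26}$$

**Chaining.** Let $\mathcal K_\delta$ be the set of unit vectors within distance $\delta$ of $z^\natural$. Put $\mathcal N_0=\{z^\natural\}$. For $j\ge1$, choose a $2^{-j}\delta$-net $\mathcal N_j\subset\mathcal K_\delta$ of size at most $(1+2^{j+1})^s\le e^{2js}$. Link each point of $\mathcal N_j$ to a nearest point of $\mathcal N_{j-1}$.

For $p\ge s$, apply (26) with exponent $jp$. The largest increment of $Z$ over the links at level $j$ has $L^p$ norm at most

$$Ce^{2s/p}\,2^{-j}\delta\,\varepsilon(jp)\le Cj2^{-j}\delta\,\varepsilon(p).$$

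Summing over $j$ and using the continuity of $Z$ bounds the $L^p$ norm of $\sup_{\mathcal K_\delta}\|Z(z)-Z(z^\natural)\|$ by $C\delta\varepsilon(p)$. Take $p=c\|B\|_F^2$ with $c$ small; then $p\ge s$ by the hypothesis on $r$. Markov's inequality gives

$$\sup_{z\in\mathcal K_\delta}\|Z(z)-Z(z^\natural)\|\le\delta\|B\|_F^2/16,\tag{27}$$

except with probability $e^{-p}$.

**Iteration.** Assume (27) for $\delta_j=2^{1-j}$, $0\le j<T$. By (6),

$$\tilde z_{t+1}-z^\natural=\Big(1-\frac\tau{\|B\|_F^2}\Big)(z_t-z^\natural)-\frac{Z(z_t)-Z(z^\natural)}{\|B\|_F^2}+\frac{W^\top B^\top\xi}{\|B\|_F^2}.$$

Passing to a nearest unit vector at most doubles the distance to $z^\natural$. Hence $\|z_t-z^\natural\|\le\delta_j$ implies $\|z_{t+1}-z^\natural\|\le\delta_j/4+2\zeta$. This is at most $\delta_{j+1}$ whenever $\delta_j\ge8\zeta$.

Let $j_*$ be the first index with $\delta_{j_*}<8\zeta$, or infinity if there is none. Induction gives $\|z_t-z^\natural\|\le\delta_{\min(t,j_*)}$ for $t\le T$, which is the claimed bound.

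Finally, the Chevet–Gordon inequality states that $\mathbb E\|BW\|\le\|B\|_F+\|B\|\sqrt s$ [23, Proposition 10.1]. Gaussian concentration then gives $\|BW\|\le2\|B\|_F$ except with probability $e^{-cr}$, and this bounds $\zeta$. For independent Gaussian noise, $\mathbb E\|W^\top B^\top\xi\|^2=\sigma^2\,\mathbb E\|BW\|_F^2=\sigma^2s\|B\|_F^2$. ∎

## Appendix H. Proof of Proposition 2

Let $f$ be periodic with period $3/\nu$. It vanishes on $[0,1/\nu]$, rises linearly to $1$ at $2/\nu$, and falls linearly to $0$ at $3/\nu$. Let $\Phi$ apply a primitive of $f$ to each coordinate. Assumptions 2 and 3 hold with $\kappa=1$ and $\Lambda^2=n$.

A Gaussian of standard deviation $\sigma$, reduced modulo $3/\nu$, has density within a factor $1\pm3/(\nu\sigma)$ of uniform. This follows by comparing a Riemann sum with its integral, since the Gaussian density has total variation at most $1/\sigma$. The mean of $f$ over a period is $1/3$. Thus $\Gamma(0)\ge n/16$ and $N(0)\ge n/256$.

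Choose $k\ge\nu^{s/2}$ points $z_i$ in the open unit ball, at mutual distances at least $\nu^{-1/2}$. With $Q$ and $\psi$ as in Appendix C, let $\mathcal E_i$ be the event that every coordinate of $Q\psi(z_i)$ lies in the interior of $\{f=0\}$. On $\mathcal E_i$, the generator is constant near $z_i$.

For $i\ne j$, the angle between $\psi(z_i)$ and $\psi(z_j)$ lies in $[\nu^{-1/2}/2,\pi/2]$. Given $Q\psi(z_i)$, the coordinates of $Q\psi(z_j)$ are therefore independent Gaussians of standard deviation at least $\nu^{-1/2}/\pi$. Since $\nu\ge Cn^2$, both $\mathbb P(\mathcal E_i)$ and $\mathbb P(\mathcal E_j\mid\mathcal E_i)$ lie between $0.9\cdot3^{-n}$ and $1.1\cdot3^{-n}$.

The hypothesis $s\log\nu\ge5n$ gives $a:=k3^{-n}\ge3$. By the second moment method,

$$\mathbb P\Big(\bigcup_i\mathcal E_i\Big)\ge\frac{0.9a}{1+1.1a}\ge\frac12.\qquad∎$$
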